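# How Many Processors Does Picard–Lagrange Langevin Sampling Need? Matching Exponents in Phase Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parallel sampler of Mahajan, Zhang, Liang and Liu, which interpolates the force in order-$K$ Langevin dynamics on $M$ blocks per step. Their guarantee uses $M=\widetilde O(\sqrt d\,\varepsilon^{-1/(K-1)})$ blocks. We construct well-conditioned analytic potentials, with dimension-free bounds on all higher derivatives, on which the Wasserstein error of the full state is at least $\sqrt d\,M^{-5/2-1/(2K-1)}$ up to logarithms. This holds for every fixed $K\ge3$, all large $M\le\sqrt d$, any number of steps, and at least $2\log M$ Picard iterations.

For $K\ge4$ we prove an upper bound that matches up to $M^{o(1)}$, for all strongly convex potentials with Lipschitz gradient. It requires a quadrature rule exact on cubics and a stability condition, which holds for nonnegative weights and large friction. Under these conditions, at fixed accuracy and condition number, the sampler needs $d^{(2K-1)/(10K-3)+o(1)}$ blocks. The exponent is $7/37$ at order four and *increases* with the order. For the position marginal alone we prove a lower bound of $\widetilde\Omega(d^{1/6})$ blocks, which we do not match.

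## 1 Introduction

Consider sampling from
$$p^*(x)\propto\exp(-U(x)),\qquad x\in\mathbb R^d,$$
where $U$ is smooth and strongly convex. Picard iteration lets a Langevin sampler evaluate many gradients at once, which reduces the number of sequential rounds to a polylogarithm (Shen and Lee, 2019; Anari et al., 2024). The remaining cost is the number $M$ of time blocks handled simultaneously. The sampler uses $O(M)$ processors and $O(Md)$ words of memory.

Mahajan et al. (2025) reduce $M$ by passing the noise through a chain of $K$ variables. The position path becomes smoother, and the force along it can be interpolated at $K-1$ nodes per block. Their dimension factor is $\sqrt d$ for general smooth potentials. For potentials with few ridge directions it is $d^{1/(2K-2)}$, whose exponent tends to zero as the order grows. This raises a question.

> *How many blocks does this sampler need on general smooth potentials, and does raising the order keep reducing that number?*

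We measure error as their proof does, by $W_2$ on the full state space $\mathbb R^{Kd}$. The order and condition number are fixed, $M$ is large, and at least $2\log M$ Picard iterations are used. Put
$$p_K=\frac52+\frac1{2K-1},\qquad \alpha_K=\frac1{2p_K}=\frac{2K-1}{10K-3}.$$
We prove two results.

- **A lower bound.** For $K\ge3$ and $M\le\sqrt d$, some analytic, nearly quadratic potential forces error $\widetilde\Omega(\sqrt d\,M^{-p_K})$. The reason is that a higher order state remembers its recent positions, and these reveal where the gradient was evaluated.
- **A matching upper bound.** For $K\ge4$ and a stable rule exact on cubics, the long-run error is at most $\sqrt d\,M^{-p_K+o(1)}$. No derivative of $U$ beyond the second is used. With large friction, this covers the original equispaced nodes for $4\le K\le9$ and $K=11$, and Gauss–Lobatto nodes for every $K\ge4$.

At fixed accuracy, the factor $\sqrt d$ can therefore be lowered to $d^{7/37+o(1)}$ without changing the algorithm. Every order other than four has a strictly worse exponent for the long-run full-state error.

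**Table 1.** Blocks needed for full-state error $\varepsilon\in[d^{-3/4},1]$, up to subpolynomial factors.

| Result | Potentials | Sufficient | Necessary |
|---|---|---|---|
| Mahajan et al. (2025) | higher-order smooth | $d^{1/2}\varepsilon^{-1/(K-1)}$ | |
| Here, $K=2$, long run | quadratic | | $(d/\varepsilon^2)^{1/2}$ |
| Here, $K=3$, long run | quadratic | | $(d/\varepsilon^2)^{1/4}$ |
| Here, $K=4$, large friction | Lipschitz gradient, or analytic | $(d/\varepsilon^2)^{7/37}$ | $(d/\varepsilon^2)^{7/37}$ |
| Here, $K\ge5$, Assumption 3 | Lipschitz gradient, or analytic | $(d/\varepsilon^2)^{\alpha_K}$ | $(d/\varepsilon^2)^{\alpha_K}$ |

### 1.1 Related work

The closest analysis is that of Chen et al. (2026a). Assuming only a Lipschitz gradient and strong convexity, they find the sharp exponents $1/3$ for overdamped Heun and $1/4$ for underdamped exponential midpoint. The last stage of our upper bound has the same structure as their Heun argument: shift the target by a Poisson corrector, smooth the centered remainder with one further transition, and contract. They trace the corrector to earlier work, including that of Pedrotti and Whalley. Their Heun lower bound also uses oscillatory targets. Ours keeps every higher derivative bounded independently of the step size.

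Higher order Langevin samplers were studied by Mou et al. (2021) and Dang et al. (2025). Wang et al. (2026) show that third-order splittings can have different errors for the full state and for its marginals. Cao et al. (2021) prove a lower bound for approximating a prescribed Langevin path, which does not constrain the law of the output.

Other algorithms use fewer gradients. Smoothed Picard HMC uses $\widetilde O(d^{1/6})$ (Chen et al., 2026b), and $d^{o(1)}$ queries suffice with unrestricted computation (OpenAI, 2026). Lower bounds for general samplers are given by Zhou and Suzuki (2026) and Dogariu (2026). Our polynomial lower bound concerns the Picard–Lagrange family. We know of no earlier exponent below $1/4$ for an unadjusted Langevin discretization with fixed nodes and unsmoothed gradients under Assumption 1 alone.

We also use two classical ideas. One is the Salem–Zygmund bound for random trigonometric polynomials (Kahane, 1985). The other is velocity averaging (Golse et al., 1988; for Lipschitz forces, Han-Kwan, 2010), of which we prove a dimension-free version.

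### 1.2 Organization

Section 2 states the assumptions and Section 3 describes the sampler. Section 4 gives the results and an overview of their proofs. Section 5 discusses what remains open. Complete proofs are in the appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. For a multilinear form, $\|\cdot\|_{\rm tsr}$ is its largest absolute value on unit vectors.

**Assumption 1 (Strong convexity and smoothness).** For constants $0<m<L$, the potential $U$ is $m$-strongly convex and $\nabla U$ is $L$-Lipschitz. Also $U(0)=0$ and $\nabla U(0)=0$.

Put $\lambda=(m+L)/2$. Our examples satisfy the following condition, which implies the higher-order smoothness assumption of Mahajan et al. at every order.

**Assumption 2 (Smoothness of all orders).** For a constant $0<\theta\le(L-m)/4$,
$$\big\|D^j\big(U-\tfrac\lambda2|\cdot|^2\big)(x)\big\|_{\rm tsr}\le\theta\,j!\qquad\text{for all }x\in\mathbb R^d,\ j\ge2 .$$

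**Convergence metrics and notations.** $W_2$ is the Euclidean Wasserstein distance. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $m,L,\theta,K$ and on the friction $\gamma$, step $h$ and nodes introduced below. They never depend on $U,d,M,N,\nu$. A tilde hides logarithms.

## 3 Higher-order Langevin dynamics and its discretization

The state is $Z=(Z_1,\dots,Z_K)\in\mathbb R^{Kd}$, with position $X=Z_1$ and velocity $V=Z_2$. Matrices of size $K$ act blockwise. With $f=\nabla U$, the dynamics is
$$dZ=AZ\,dt-e_2f(X)\,dt+\sqrt{2\gamma}\,e_K\,dB. \tag{1}$$
The nonzero entries of $A$ are $A_{12}=1$, $A_{KK}=-\gamma$, and $A_{j,j+1}=-A_{j+1,j}=\gamma$ for $2\le j<K$. The invariant law is
$$\pi\propto\exp\Big(-U(z_1)-\tfrac12\sum_{j\ge2}|z_j|^2\Big).$$
We write $A_\ell=A-\ell e_2e_1^\top$ for the drift matrix at curvature $\ell$.

### 3.1 Discretization

Divide time into blocks of length $\Delta=h/M$. Fix relative nodes $0=c_1<\dots<c_{K-1}=1$, or only $c_1=0$ if $K=2$. Mahajan et al. take them equispaced. Let $\mathcal I$ be blockwise Lagrange interpolation at these nodes. Its quadrature weights $w_j$ satisfy $\sum_jw_j=1$.

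Put $k(t)=e^{tA}e_2$ and $\Xi_t=\sqrt{2\gamma}\int_0^te^{(t-r)A}e_K\,dB_r$. The *collocation path* from $z$ solves
$$\widehat Z_t=e^{tA}z-\int_0^tk(t-r)\,\mathcal I[f(\widehat X)](r)\,dr+\Xi_t. \tag{2}$$

The sampler starts at $0$ and takes $N$ steps of length $h$. In each step it applies $\nu$ Picard iterations to (2), beginning with the constant path. Its output law is $\widehat\pi^{(N)}$. As in the original analysis, $h\le1$ is a constant small enough that the Picard map contracts by $1/10$ in the uniform norm.

The upper bound needs the following condition. Put $w_-=\sum_j\max(-w_j,0)$.

**Assumption 3 (Accuracy and stability of the rule).**

(a) The quadrature rule is exact on cubics.

(b) Some $K\times K$ matrix $S\succ0$ satisfies $SA_\ell+A_\ell^\top S\prec0$ for all $\ell\in[m-w_-(L-m),\,L+w_-(L-m)]$.

Part (a) holds for equispaced and Gauss–Lobatto nodes whenever $K\ge4$. For any compact interval in $(0,\infty)$, a matrix as in (b) exists for all sufficiently large $\gamma$ (Monmarché, 2023, Theorem 9; Dang et al., 2025, Theorem 2.1). When the weights are nonnegative, (b) is thus the Lyapunov condition that Mahajan et al. already use. Gauss–Lobatto weights are always positive, and equispaced weights are positive for $K\le9$ and $K=11$. With negative weights, (b) holds for large $\gamma$ if $L/m<1+1/w_-$.

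## 4 Main results

**Theorem 1 (Lower bound).** Fix $K\ge3$, any nodes as above, any $\gamma>0$, and $\theta$. There are $c,M_0>0$ with the following property. Whenever $M_0\le M\le\sqrt d$, $N\ge1$ and $\nu\ge2\log M$, some $U$ satisfying Assumptions 1 and 2 has
$$W_2(\widehat\pi^{(N)},\pi)\ge c\,\sqrt d\;M^{-p_K}(\log M)^{-2}.$$
For a possibly different such $U$, the position marginals are at distance at least $c\sqrt d\,M^{-3}(\log M)^{-3/2}$.

**Theorem 2 (Upper bound).** Fix $K\ge4$ and suppose Assumptions 1 and 3 hold. For every $\eta>0$ there are $C,c>0$ such that, for all sufficiently large $M$, all $d,N\ge1$ and $\nu\ge2\log M$,
$$W_2(\widehat\pi^{(N)},\pi)\le C\sqrt d\,\big(M^{-p_K+\eta}+e^{-cN}\big).$$

Let $M^*(d,\varepsilon)$ be the least $M\ge M_0$ for which some $N$ and $\nu\ge2\log M$ give full-state error at most $\varepsilon$ on every potential satisfying Assumption 1.

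**Corollary 3.** Let $K\ge4$ and suppose Assumption 3 holds. As $d\to\infty$ with $d^{-3/4}\le\varepsilon\le1$,
$$M^*(d,\varepsilon)=(d/\varepsilon^2)^{\frac{2K-1}{10K-3}+o(1)}.$$
The same formula holds if the potentials must also satisfy Assumption 2.

*Proof.* In this range $(d/\varepsilon^2)^{\alpha_K}\le\sqrt d$, so both theorems apply. ∎

Orders two and three are already limited by Gaussian targets.

**Proposition 4.** Let $K\in\{2,3\}$ and $U=\lambda|x|^2/2$. For large $M$ and $\nu\ge2\log M$,
$$\liminf_{N\to\infty}W_2(\widehat\pi^{(N)},\pi)\gtrsim\sqrt d\,M^{-(K-1)}.$$

*Remark 1.* Theorem 2 keeps the depth $N\nu=O(\log^2(d/\varepsilon^2))$. At order four and fixed accuracy, it lowers the space bound from $\widetilde O(d^{3/2})$ to $d^{44/37+o(1)}$.

*Remark 2.* The original dimension exponent can improve only slightly at large $K$ if the accuracy exponent is kept. Suppose that every $M$ above a threshold $\widetilde O(d^a\varepsilon^{-1/(K-1)})$ suffices, for all $d$ and $\varepsilon$. Theorem 1 with $d=M^2$ gives
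$$a\ge\frac12-\frac{p_K-1}{2(K-1)}>\frac12-\frac1{K-1}.$$

**Proof overview.** Noise needs time $T\asymp\Delta^{2/(2K-1)}$ to move a position coordinate by $\Delta$. The state therefore remembers its last $T/\Delta$ grid positions at that resolution. A ripple in $U$ of wavelength $\Delta$ leaves a trace of size $\sqrt d\,\Delta^3$ for each of them. These traces are nearly orthogonal, so their total is
$$\sqrt d\,\Delta^3\sqrt{T/\Delta}\asymp\sqrt d\,\Delta^{p_K}.$$
To keep all derivatives bounded, we superpose exponentially many ripples with random signs in dimension $M^2$. Analyticity in their amplitude reduces the lower bound to a Gaussian calculation.

For the upper bound, we treat the quadrature error as an extra force. A small drift in the position cancels the divergence of the rough part of this force. The result is a *shadow process* whose law is exactly $\pi$ and which nearly solves (2). Velocity averaging gives square-root cancellation in its defect and shows that the defect is forgotten after time $T$. A corrector then prevents the errors from accumulating.

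## 5 Discussion

Raising the order makes the path easier to interpolate, but it also lengthens the time for which interpolation errors remain visible in the state. Beyond order four, the second effect determines the worst-case dimension exponent.

Three gaps remain. For the position marginal, we only place the exponent between $1/6$ and $\alpha_K$. Our upper bound does not cover rules with negative weights at large condition number, although the lower bound does. Finally, we do not determine the dependence on the condition number or the optimal rate for $\varepsilon$ much smaller than $d^{-3/4}$.

## Appendix roadmap

Appendix A collects basic estimates. Appendix B proves Theorem 1 and Proposition 4. Appendix C proves Theorem 2 from three technical lemmas, which are established in Appendix D. Notation introduced in Appendix B is local to it. Throughout, $M$ is sufficiently large.

## A Settings and notations

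**Propagation through the chain.** Each coordinate in (1) feeds only its neighbors. Suppose two solutions start together and differ by a forcing in the last coordinate, whose running integral up to time $t\le1$ has size at most $b$. This forcing must be integrated $K-1$ times to reach the position. Iterating the integral inequalities gives
$$|X_t-X_t'|\lesssim b\,t^{K-1}, \tag{3}$$
either pathwise or in $L^2$.

The vectors $e_K,Ae_K,\dots,A^{K-1}e_K$ form a basis. Hence, for any unit vector $u$, one of the first $K$ Taylor coefficients of $u^\top e^{rA}e_K$ is bounded away from zero. Integrating its square gives
$$\operatorname{Cov}(\Xi_t)\succeq c\,t^{2K-1}I\qquad\text{for small }t. \tag{4}$$
The same holds with $A_\lambda$ in place of $A$.

**Lemma 5 (Contraction and Picard error).** Under Assumptions 1 and 3(b), collocation paths with the same noise contract by $1-c\Delta$ per block in the $S$-norm. The collocation chain has an invariant law $\widehat\pi$ with second moment $O(d)$. For $\nu\ge2\log M$, the sampler's output is within $O(\sqrt d\,M^{-4})$ in $L^2$ of the collocation state $\widehat Z_{Nh}$ started at $0$.

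*Proof.* Over one block, the difference of two paths is multiplied by
$$I+\Delta\Big(A-e_2e_1^\top\otimes\sum_jw_jH_j\Big)+O(\Delta^2),\qquad mI\preceq H_j\preceq LI.$$
The spectrum of $\sum_jw_jH_j$ lies in the interval in Assumption 3(b). Diagonalizing this matrix proves contraction. One step from $0$ has norm $O(\sqrt d)$, so contraction gives the invariant law and a uniform moment bound.

A step from $y$ has Picard error $O(10^{-\nu}(\|y\|+\sqrt d))$. The accumulated errors in the $S$-norm therefore satisfy $u_{n+1}\le(1-c)u_n+C10^{-\nu}(u_n+\sqrt d)$. Since $10^{-\nu}\le M^{-4}$, the last claim follows. ∎

## B Proof of the lower bounds

The matrix $A_\lambda$ has all its eigenvalues in the open left half-plane. Indeed, $\lambda z_1^2+\sum_{j\ge2}z_j^2$ decreases along its flow at rate $2\gamma z_K^2$, and an eigenvector with $z_K=0$ must vanish. Assumption 3(b) therefore holds with $\lambda\mp2\theta$ in place of $m,L$ when $\theta$ is small.

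We may decrease $\theta$ freely. By Lemma 5, it is enough to prove the lower bounds for the collocation path.

### B.1 Response to a single frequency

Take $d=1$, $U=\lambda x^2/2$ and $K\ge3$. Let $\pi_0$ be the target, and let $Z,\widehat Z$ start at $0$ with the same noise. Put $T_*=Nh$. Index the distinct nodes by their *ages* $t_i$, so that node $i$ occurs at time $T_*-t_i$. Let $\ell_i(t)$ be its piecewise Lagrange basis function, expressed in terms of age.

Adding a force $F_i$ at each node changes $\widehat Z_{T_*}$ by $\sum_ir_iF_i$, for deterministic vectors $r_i\in\mathbb R^K$. We have
$$\sup_t\|\widehat Z_t-Z_t\|\lesssim\Delta^2,\qquad \sum_i|r_i|\lesssim1,\qquad r_i=\int\ell_i(t)e^{tA_\lambda}e_2\,dt+O(\Delta^3)\ \ \text{if }t_i\le1. \tag{5}$$
To see this, note that $X$ has a bounded second derivative in mean square, so its interpolation error is $O(\Delta^2)$. The local error is thus $O(\Delta^3)$, and the noiseless block map is $e^{\Delta A_\lambda}+O(\Delta^3)$. Its powers decay exponentially, and they agree with $e^{tA_\lambda}$ up to $O(\Delta^2)$ for $t\le1$. A unit nodal force moves the position by $O(\Delta^2)$ within its block, so its feedback there is $O(\Delta^3)$. These facts give (5). The bound on $\sum_i|r_i|$ holds equally at any other observation time.

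Define the predicted past position
$$\mathsf x_s(z)=e_1^\top e^{-sA_\lambda}z.$$
Then $\|\mathsf x_s(Z_{T_*})-X_{T_*-s}\|\lesssim s^{K-1/2}$ for small $s$. For a constant $a$ to be chosen, put
$$\kappa=a/\Delta,\qquad J=\big\lfloor\Delta^{2/(2K-1)-1}/\log M\big\rfloor.$$

Add $\delta\cos(\kappa x)$ to the potential, and test the difference between the collocation law and the target against $\cos(\kappa\mathsf x_s)$. The derivative of this difference at $\delta=0$ is
$$\mathcal R(s)=-\kappa^2\sum_i\mathsf x_s(r_i)\,\mathbb E\big[\sin(\kappa\mathsf x_s(\widehat Z_{T_*}))\sin(\kappa\widehat X_{T_*-t_i})\big]+\operatorname{Cov}_{\pi_0}(\cos\kappa\mathsf x_s,\cos\kappa x). \tag{6}$$

**Lemma 6.** There is a constant $a$ such that, for all large $M$ and all $N\ge1$, we have $|\mathcal R(0)|\ge1/4$. Moreover, for some $y_*\in[0,1)$, the numbers $\mathcal R((y_*+j)\Delta)$ with $J\le j<2J$ have the same sign and absolute value at least $1/4$.

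*Proof.* Consider $0\le s\le2J\Delta$, so that $s^{K-1/2}=o(\Delta)$. The covariance of $Z_t$ is increasing in $t$, bounded, and positive definite for $t>0$. Hence $\varsigma:=\|V_{T_*}\|$ is bounded above and below, uniformly in $N$. Also
$$\|X_{T_*-s}-X_{T_*-t}\|\gtrsim\min(|t-s|,1),\qquad \|X_{T_*-s}+X_{T_*-t}\|\gtrsim1. \tag{7}$$
For small $t$, this follows by Taylor expansion, which gives $|t-s|(\varsigma+O(s+t))$ for the first norm. For larger $t$, condition on the earlier state and use (4) together with monotonicity of the covariance.

For centered jointly Gaussian $P,Q$,
$$\mathbb E[\sin P\sin Q]=\tfrac12\big(e^{-\|P-Q\|^2/2}-e^{-\|P+Q\|^2/2}\big).$$
The variables $\mathsf x_s(\widehat Z_{T_*})$ and $\widehat X_{T_*-t_i}$ are within $o(\Delta)$ of those in (7). So the second exponentials, and all terms with $t_i>1$, contribute $O(\kappa^2e^{-c\kappa^2})$ to (6).

Write $y=s/\Delta$, $y_i=t_i/\Delta$, $b_i=\Delta^{-1}\int\ell_i$ and $b_i'=\Delta^{-2}\int(t-t_i)\ell_i$. For $t_i\le1$, (5) gives
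$$\mathsf x_s(r_i)=\Delta^2\big[b_i(y_i-y)+b_i'+O(\Delta(1+|y_i-y|^2))\big].$$
By (7), the summands of (6) have Gaussian decay in $y_i-y$. The first term of (6) is therefore $\Psi(y)+o(1)$, uniformly in $s$ and $N$, where
$$\Psi(y)=-\frac{a^2}2\sum_i\big(b_i(y_i-y)+b_i'\big)e^{-a^2\varsigma^2(y_i-y)^2/2}.$$

At $s=0$, the covariance in (6) tends to $1/2$. If index $0$ denotes the node of age zero, then $\Psi(0)+a^2b_0'/2\to0$ as $a\to\infty$. Whether or not $b_0'$ vanishes, this gives $|\mathcal R(0)|\ge1/4$ for large $a$.

For $y\ge J$, the covariance is $o(1)$, and $\Psi$ agrees up to $o(1)$ with the $1$-periodic sum over the bi-infinite grid. The $b_i$ sum to one over a period, so we can choose a node with $b_i\ge1/K$. As $a\to\infty$, the values of the periodic sum at $y_i\pm1/a$ differ by $ab_ie^{-\varsigma^2/2}+o(1)$. For large $a$, one of them has absolute value at least one. Take $y_*$ to be that point modulo one. ∎

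### B.2 A smooth superposition

Let $n=M^2$ and $\vartheta=\kappa/\sqrt n=a/h$, which is a constant. With independent uniform signs $\xi_\sigma$, define
$$\Phi(x)=2^{-n/2}\sum_{\sigma\in\{\pm1\}^n}\xi_\sigma\cos(\vartheta\,\sigma\cdot x).$$
This function is even, and each of its frequencies has length $\kappa$.

**Lemma 7.** With probability at least $1-e^{-n}$, we have $|\Phi(z)|\le\Lambda:=C\sqrt{n\log n}$ on the strip $\{z\in\mathbb C^n:|\operatorname{Im}z|\le1\}$.

*Proof.* At a point $x+iy$ of the strip, the squared moduli of the coefficients of the signs sum to at most $2^{-n}\sum_\sigma\cosh(2\vartheta\,\sigma\cdot y)\le e^{2\vartheta^2}$. Hoeffding's inequality gives a tail bound $4e^{-cu^2}$.

By Bernstein's inequality for functions with bounded frequencies, a derivative of $\Phi$ in a real unit direction is at most $\kappa$ times its supremum on the strip. The Cauchy–Riemann equations give the same bound in imaginary directions. That supremum is thus at most twice the maximum on a net of mesh $1/(4\kappa)$ in both $x$ and $y$. By periodicity, the net needs only $e^{O(n\log n)}$ points. A union bound finishes the proof. ∎

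On this event, Cauchy's estimate along lines gives $\|D^j\Phi(x)\|_{\rm tsr}\le j!\Lambda$ at real points. Here we use that a symmetric form attains its norm on the diagonal. Hence
$$U_\delta(x)=\tfrac\lambda2|x|^2+\delta(\Phi(x)-\Phi(0)),\qquad|\delta|\le\delta_0:=\theta/\Lambda,$$
satisfies Assumptions 1 and 2. The gradient and Hessian of $\Phi$ are also $O(\Lambda)$ on $|\operatorname{Im}z|\le1/2$.

### B.3 Proof of Theorem 1

Let $s_1,\dots,s_J$ be the ages from Lemma 6. Write $\widehat Z^\delta$ and $\pi_\delta$ for the collocation path and target of $U_\delta$. Define
$$\phi(z)=\sum_j\Phi(\mathsf x_{s_j}(z)),\qquad e(\delta)=\mathbb E\phi(\widehat Z^\delta_{T_*})-\pi_\delta(\phi).$$

**Step 1: choice of signs.** Both $e'(0)$ and $\|\nabla\phi\|^2_{L^2(\pi_0)}$ are quadratic forms in the signs. Averaging removes their off-diagonal terms. Rotation invariance reduces each diagonal term to dimension one. Thus
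$$|\mathbb E_\xi e'(0)|=\Big|\sum_j\mathcal R(s_j)\Big|\ge J/4,\qquad \mathbb E_\xi\|\nabla\phi\|^2_{L^2(\pi_0)}\lesssim\kappa^2\sum_{j,l}e^{-c(j-l)^2}\lesssim\kappa^2J.$$
The second bound uses $\|\mathsf x_s\pm\mathsf x_{s'}\|_{L^2(\pi_0)}\gtrsim|s-s'|$ for small $s,s'$.

Put $Y=\sqrt J+\kappa^{-1}\|\nabla\phi\|_{L^2(\pi_0)}$. For small $c$, we get $\mathbb E_\xi(|e'(0)|-cY^2)\ge J/8$. Both terms are always at most $2^nM^{O(1)}$, so the exceptional event in Lemma 7 contributes $o(1)$. Fix signs for which the bound of Lemma 7 holds and
$$|e'(0)|\ge cY^2. \tag{8}$$

**Step 2: from a derivative to an error.** Allow complex $\delta$ with $|\delta|\le\delta_0$. The nodal displacement $u=\widehat X^\delta-\widehat X^0$ solves
$$u=-\delta\,\mathsf R\,\nabla\Phi(\widehat X^0+u),$$
where the linear response operator $\mathsf R$ is bounded in the maximum norm over nodes by (5). For small $\theta$, this is a contraction on a ball of radius $O(\theta)$, for every realization of the noise.

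Consequently $\widehat Z^\delta_{T_*}$ is holomorphic in $\delta$, with imaginary part $O(\theta)$. Also $\pi_\delta(\phi)=\pi_0(\phi e^{-\delta\Phi})/\pi_0(e^{-\delta\Phi})$, where $|\delta\Phi|\le\theta$. So $e$ is holomorphic on the disc and is $O(J\Lambda)$ there.

On $[-\delta_0/2,\delta_0/2]$, its Taylor polynomial $P$ of degree $D=\lceil C\log M\rceil$ has error at most $M^{-5}$. Bernstein's polynomial inequality gives $|P'(0)|\le(2D/\delta_0)\sup|P|$ on this interval. By (8), some real $\delta$ satisfies
$$|e(\delta)|\gtrsim Y^2/(\Lambda\log M).$$

**Step 3: transport.** Let $W=W_2(\operatorname{Law}\widehat Z^\delta_{T_*},\pi_\delta)$. The Hessian of $\phi$ is $O(J\Lambda)$, and $d\pi_\delta/d\pi_0\le e^{2\theta}$. Taylor expansion under an optimal coupling gives
$$|e(\delta)|\lesssim\kappa YW+J\Lambda W^2.$$
Since $Y\ge\sqrt J$ and $J\lesssim M$, it follows that
$$W\gtrsim\min\Big\{\frac{\sqrt J}{\kappa\Lambda\log M},\ \frac1{\Lambda\sqrt{\log M}}\Big\}\gtrsim\frac{\sqrt J}{M^2(\log M)^{3/2}}.$$

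**Step 4: products.** Use $\lfloor d/n\rfloor$ copies of $U_\delta$ on disjoint coordinates, with curvature $\lambda$ on any remaining coordinates. Tensor norms of order at least two do not increase under this operation. Squared Wasserstein distances between product measures add. The error is therefore at least
$$c\sqrt{dJ}\,M^{-3}(\log M)^{-3/2}\asymp\sqrt d\,M^{-p_K}(\log M)^{-2}.$$

For the position marginal, repeat the four steps with the single age $s=0$, so that $J$ is replaced by $1$. Then $\phi$ depends only on the position, and Lemma 6 supplies $|\mathcal R(0)|\ge1/4$. ∎

### B.4 Proof of Proposition 4

Work in one coordinate. Along a noiseless path, the leading term of $\int_0^\Delta(\mathcal IX-X)$ is $-\Delta^2\dot X/2$ for $K=2$ and $\Delta^3\ddot X/12$ for $K=3$. The block map is therefore $e^{\Delta A_\lambda}+\Delta^KC_K+O(\Delta^{K+1})$, where
$$C_2=\tfrac\lambda2e_2e_2^\top,\qquad C_3=-\tfrac\lambda{12}e_2e_2^\top A_\lambda.$$
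By (3), the block noise differs from the exact noise by $O(\Delta^{K+1/2})$. Its covariance thus differs by $O(\Delta^{K+1})$.

The stationary covariance is then within $O(\Delta^K)$ of that of the diffusion with drift $A_\lambda+\Delta^{K-1}C_K$. For $K=2$, this diffusion has velocity variance $\gamma/(\gamma-\lambda\Delta/2)$. For $K=3$, its invariant density is proportional to $\exp(-\frac12(\lambda x^2+v^2/c+z_3^2))$ with $c=1-\lambda\Delta^2/12$. In both cases the velocity variance differs from one by order $\Delta^{K-1}$. Taking $d$ copies proves the claim. ∎

## C Proof of the upper bound

By Lemma 5, it suffices to bound $W_2(\widehat\pi,\pi)$. We may assume that $U$ is smooth, with bounded derivatives of every order at least two. Mollification preserves the Hessian bounds and changes $\nabla U$ uniformly little, so both invariant laws converge as it is removed. No constant below depends on the higher derivatives or on the location of the minimizer.

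Fix $0<\eta\le1/10$. Constants may now depend on $\eta$. Write $a\lessapprox b$ if $a\le C_\eta\Delta^{-C\eta}b$ with $C$ independent of $\eta$. Write $O_*(b)$ for a random vector whose $L^2$ norm is $\lessapprox b$.

Let $T$ be the least multiple of $\Delta$ that is at least $\Delta^{2/(2K-1)}$, and set
$$\beta=\sqrt d\,\Delta^{5/2}T^{1/2}\asymp\sqrt d\,\Delta^{p_K}.$$
Our goal is $W_2(\widehat\pi,\pi)\lessapprox\beta$. Since $K\ge4$,
$$T^{K-1/2}\asymp\Delta,\qquad\sqrt d\,\Delta^3\le T\beta. \tag{9}$$

Norms of functions and adjoints are taken in $L^2(\pi)$. Let $P_t$ be the semigroup of (1), and let $\widehat P$ be the collocation kernel over time $T$. Put $\mathcal L=\nabla_x^*\nabla_x$ and $Q_s=e^{-s\mathcal L}$, acting componentwise. Integration by parts gives $\|f\|^2\le Ld$.

### C.1 Three technical lemmas

A signed measure has *$J$ vanishing moments* if it annihilates polynomials of degree less than $J$. Its total variation is written $|\rho|$.

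A *grid sum of size $|\rho|$* is a functional
$$\Gamma[X]=\sum_j\chi(j\Delta)\otimes\int g(X_{j\Delta+r})\,\rho(dr).$$
Here $\rho$ is supported in $[0,2\Delta]$ and has two vanishing moments. The map $g:\mathbb R^d\to\mathbb R^d$ is smooth and $1$-Lipschitz. The weight $\chi$, with values in $\mathbb R$ or $\mathbb R^K$, is $1$-Lipschitz and bounded by one. The indices are consecutive, and all times involved lie in $[0,T]$.

In the next two lemmas, $Z$ is a stationary solution of (1).

**Lemma 8 (Cancellation and forgetting).** A grid sum satisfies $\|\Gamma[X]\|\lessapprox|\rho|\sqrt{dT\Delta}$. For $0<t\le1/2$,
$$\big\|\mathbb E[\Gamma[X]\mid Z_{T+t}]\big\|\lessapprox|\rho|\Big(\sqrt{dT\Delta}\;\frac{\Delta}{t^{K-1/2}}+\sqrt d\,\Delta\Big).$$

**Lemma 9 (Smoothed force).** Let $\rho$ have $J\ge1$ vanishing moments and be supported in an interval of length $2\sigma$. If $\sigma\le\Delta$ and $\sigma^2\le s\le1$, then
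$$\Big\|\int Q_sf(X_r)\,\rho(dr)\Big\|\le C_J(\log M)^J|\rho|\sqrt d\,\big(\Delta^3+\sigma s+\sigma(\sigma/\sqrt s)^{J-1}\big).$$

**Lemma 10 (Smoothing by noise).**

(a) For $0<t\le1$, $\|\nabla P_t\phi\|\lesssim t^{1/2-K}\|\phi\|$.

(b) Let $R$ be centered, with $\mathbb Ee^{u\cdot R}\le e^{\Lambda^2|u|^2/2}$ for all $u$. For every $z$,
$$W_2\big(\operatorname{Law}(z+R)\widehat P,\ \delta_z\widehat P\big)\lesssim(T+\Lambda/\Delta)\|R\|.$$

### C.2 Decomposing the quadrature error

Put $J=\lceil2/\eta\rceil+3$. An *atom of scale $\sigma\le\Delta$* is a function $a$ on $\mathbb R$ that vanishes outside an assigned interval of length at most $2\sigma$, and whose supremum and total variation are $O(\Delta/\sigma)$. In particular, $\int|a|\lesssim\Delta$.

**Lemma 11.** There are $O(\log M)$ atoms in $[0,2\Delta]$ with $J$ vanishing moments, and two atoms $a_\pm$ of scale $\Delta$ in $[0,\Delta]$ with three vanishing moments, such that the following holds. Call the translates of the former by multiples of $\Delta$ *regular atoms*. If $t\in[\Delta,T]$ is a multiple of $\Delta$ and $\|\psi_r-\psi_{r'}\|\lesssim\sqrt d\,|r-r'|$, then
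$$\int_0^t(\mathcal I\psi-\psi)=\int\psi\,\Big(a_-+a_+(\cdot-t+\Delta)+\sum_{a\text{ regular, in }[0,t]}a\Big)+O_*(\sqrt d\,\Delta^3).$$

*Proof.* Rescale one block to $[0,1]$. For each node $c$, choose $\varphi_c\in C_c^\infty(0,1)$ with the same first $J$ moments as the point mass $\delta_c$. Put $\varphi_{c,u}(r)=u^{-1}\varphi_c(c+(r-c)/u)$ for $u\le1$. These functions have the same moments and are supported in $[0,1]$.

Telescope over dyadic $u$ from $1$ down to order $\Delta^2$. The differences $w_j(\varphi_{c_j,u/2}-\varphi_{c_j,u})$ give regular atoms of scale $u\Delta$ in the original time. Replacing each point mass by its narrowest approximation costs $O(\sqrt d\,\Delta^4)$ per block.

What remains is $a_0=\sum_jw_j\varphi_{c_j}-\mathbf 1_{[0,1]}$, which annihilates cubics by Assumption 3(a). Choose $b\in C_c^\infty(0,1)$ such that
$$\int b(r)\big(P(r+1)-P(r)\big)\,dr=\int a_0P\qquad\text{whenever }\deg P<J.$$
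This prescribes the first $J-1$ moments of $b$, and the first three are zero. The function $a_0+b-b(\cdot-1)$, with assigned interval $[0,2]$, has $J$ vanishing moments. It is the last regular atom. Summing its translates leaves the boundary terms $a_-=-b$ and $a_+=a_0+b$. ∎

Let $(a_I)$ list all atoms in the decomposition for $t=T$. Assign the smoothing time $s_I=\sigma_I^2\Delta^{-2\eta}$ to a regular atom of scale $\sigma_I$. Assign $s_I=\Delta$ to the two boundary atoms. We call the first and last blocks of $[0,T]$ the *end blocks*.

### C.3 A stationary shadow

Define $g_s=\int_0^sQ_uf\,du$, so that $\mathcal Lg_s=f-Q_sf$. Differentiating the overdamped Langevin flow $Y_u$ gives $DQ_uf=\mathbb E[\nabla^2U(Y_u)DY_u]$. Here $\|DY_u\|_{\rm op}\le1$ and $\|DY_u-I\|_{\rm op}\le Lu$. Hence $Q_uf$ is $L$-Lipschitz, and
$$\|Dg_s\|_{\rm op}\le Ls,\qquad\|Dg_s-Dg_s^\top\|_{\rm op}\le L^2s^2,\qquad\|\mathcal Lg_s\|\le\sqrt s\,\|\nabla f\|\le L\sqrt{ds}. \tag{10}$$
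The last bound is the spectral theorem.

Set $G(t,x)=\sum_Ia_I(t)g_{s_I}(x)$. Summing the bounds (10) over atoms gives
$$\|DG\|_{\rm op}\lessapprox\Delta^2,\qquad\|\mathcal LG\|\lessapprox\sqrt d\,\Delta\qquad\text{outside the end blocks}. \tag{11}$$
Inside the end blocks, the bounds are $\Delta$ and $\sqrt{d\Delta}$. The regular atoms alone satisfy (11) everywhere.

Let $Z^*$ start from $\pi$ and solve (1) on $[0,T]$ with the additional drift
$$\zeta(t,z)=\big(DG(t,x)^\top v,\ -\mathcal LG(t,x),\ 0,\dots,0\big).$$
This field is smooth in $z$, has linear growth, and satisfies
$$\nabla^*\zeta=\mathcal L(v\cdot G)-v\cdot\mathcal LG=0.$$
Therefore $Z_t^*\sim\pi$ for all $t$. The time reversal of $Z^*$ solves the equation in which every drift term except the friction $-\gamma e_Kz_K$ changes sign. It is driven by a Brownian motion $\bar B$ independent of $Z_T^*$. Both facts follow by alternating the $\pi$-preserving deterministic flow with the reversible Ornstein–Uhlenbeck motion in $z_K$, and letting the splitting step tend to zero.

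We use two comparisons with exact paths. The first is local. On an interval of length at most $2\Delta$, start a solution $Z'$ of (1) from $Z^*$ with the same noise. It is stationary, and Grönwall's inequality gives
$$\sup_r\|X_r^*-X_r'\|\lesssim\int\|DG^\top V^*\|+\Delta\int\|\mathcal LG\|\lessapprox\sqrt d\,\Delta^3. \tag{12}$$
If the interval meets an end block, the bound is $\sqrt d\,\Delta^2$ instead.

For the second comparison, run the time reversal of (1) from $Z_T^*$ using $\bar B$. Extend it to negative times with independent noise. For the rest of this appendix, $Z$ denotes this stationary path, so $Z_T=Z_T^*$.

**Lemma 12.** We have $\sup_{0\le t\le T}\|X_t^*-X_t\|\lessapprox T\beta/\Delta$ and $\|Z_0^*-Z_0\|\lessapprox\beta/\Delta$.

*Proof.* Put $u(t)=\|Z_t^*-Z_t\|$, $u_X=\sup_t\|X_t^*-X_t\|$, and
$$b(t)=\Big\|\int_t^T\mathcal LG(r,X_r)\,dr\Big\|,\qquad b_X=\int_0^T\|DG^\top V^*\|\lessapprox\sqrt d\,\Delta^2\le T\beta/\Delta.$$
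The map $\mathcal LG(t,\cdot)$ has Lipschitz constant at most $2L\sum_I|a_I(t)|$, whose integral is $O(T\log M)$. Subtracting the reversed equations gives
$$u(t)\lesssim\int_0^Tu+(T\log M)\,u_X+b(t)+b_X,\qquad u_X\le\int_0^Tu+b_X. \tag{13}$$

In $b(t)$, the complete regular atoms form $O(\log M)$ grid sums of size $O(\Delta)$. They contribute $\lessapprox\beta/\Delta$ by Lemma 8. Regular atoms cut by $t$ contribute $\lessapprox\sqrt d\,\Delta^2$ by (11). So does a complete boundary atom, because it has mean zero. A cut boundary atom contributes $O(\sqrt d\,\Delta^{3/2})$, and only when $t$ is inside an end block.

Thus $b(0)\lessapprox\beta/\Delta$ and $\int_0^Tb\lessapprox T\beta/\Delta$. Integrate the first inequality of (13) and absorb the small terms to get $\int_0^Tu\lessapprox T\beta/\Delta$. Substituting back proves both claims. ∎

### C.4 The defect of the shadow

Put $F_r=f(X_r^*)$. Then $\|F_r\|\lesssim\sqrt d$ and $\|F_r-F_{r'}\|\lesssim\sqrt d\,|r-r'|$. Since $e^{tA}e_1=e_1$, variation of constants gives
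$$Z_t^*+E_t=e^{tA}Z_0^*-\int_0^tk(t-r)\,\mathcal IF(r)\,dr+\Xi_t, \tag{14}$$
where the *defect* is
$$E_t=-\int_0^tk(t-r)\big(\mathcal IF-F-\mathcal LG(r,X_r^*)\big)\,dr-e_1\int_0^tDG(r,X_r^*)^\top V_r^*\,dr.$$

**Lemma 13.** There is a sum $\mathcal E$ of $O(\log M)$ grid sums, each of size $\lessapprox\Delta^2$, such that $E_T=\mathcal E[X]+O_*(T\beta)$. Moreover,
$$\Delta\sum_{\text{nodes }t\le T}\|e_1^\top E_t\|\lessapprox T\beta.$$

*Proof.* Abbreviate $k=k(T-r)$. Apply Lemma 11 to $\psi=kF$ and use $\mathcal Lg_s=f-Q_sf$. Up to $O_*(\sqrt d\,\Delta^3)$, the defect $E_T$ equals
$$\underbrace{\int_0^T(\mathcal I[kF]-k\,\mathcal IF)}_{\rm(I)}-\underbrace{\sum_I\int a_I\,k\,Q_{s_I}f(X^*)}_{\rm(II)}-e_1\underbrace{\sum_I\int a_I\,Dg_{s_I}(X^*)^\top V^*}_{\rm(III)}.$$

*Term (I).* Expand $k$ to first order at the start of each block. The constant part contributes zero. The linear parts give a grid sum, with measure defined by
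$$\int F\,d\rho=\int_0^\Delta(\mathcal I[rF]-r\,\mathcal IF)\,dr.$$
This measure has mass $O(\Delta^2)$. It has two vanishing moments because $\mathcal I$ reproduces quadratics.

The Taylor remainder $\tilde k$ is $O(\Delta^2)$. In its contribution, replacing $F$ by its value at the start of the block costs $O_*(\sqrt d\,\Delta^4)$. What is left is that value times $\int(\mathcal I\tilde k-\tilde k)=O(\Delta^4)$. The total remainder is $O_*(\sqrt d\,\Delta^3)$.

*Term (II).* For each atom, replace $X^*$ by the local exact path in (12). Expand $k$ to second order at a point $r_I$ of the atom's interval. The remainder costs $O_*(\sqrt d\,\Delta^4)$. For $i\le2$, the measure $(r-r_I)^ia_I(r)\,dr$ has mass $O(\Delta^{1+i})$ and loses at most $i$ vanishing moments.

For a regular atom, $\sigma_I/\sqrt{s_I}=\Delta^\eta$ and $\eta(J-3)\ge2$. Lemma 9 therefore gives $O_*(\sqrt d\,\Delta^4)$. For a boundary atom it gives $O_*(\sqrt d\,\Delta^{1+i}\Delta^{2-i/2})=O_*(\sqrt d\,\Delta^3)$. The replacement (12) costs $O_*(\sqrt d\,\Delta^4)$ per atom, or $O_*(\sqrt d\,\Delta^3)$ for the $O(\log M)$ atoms meeting an end block. There are $\lessapprox T/\Delta$ atoms, so (II) is $O_*(\sqrt d\,\Delta^3)$.

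*Term (III).* We have $\frac d{dr}g_s(X_r^*)=Dg_s\,(V^*+DG^\top V^*)$. By the near symmetry in (10) and integration by parts,
$$\int a_I\,Dg_{s_I}^\top V^*=-\int g_{s_I}(X_r^*)\,da_I(r)+O_*(\sqrt d\,\Delta^2s_I).$$
The errors sum to $O_*(\sqrt d\,\Delta^3)$. For regular atoms, the main terms form grid sums of size $O(s_I\Delta/\sigma_I)\lessapprox\Delta^2$.

For a boundary atom, $da_I$ has mass $O(1)$ and at least three vanishing moments. Replacing $X^*$ by the local exact path costs $O_*(\sqrt d\,\Delta^3)$, since $g_\Delta$ is $L\Delta$-Lipschitz. Now write $g_\Delta=\int_0^\Delta Q_uf\,du$. Use the Lipschitz bound for $u\le\Delta^2$ and Lemma 9 for $u\ge\Delta^2$. The contribution is
$$\lessapprox\sqrt d\,\Big(\Delta^3+\int_{\Delta^2}^\Delta(\Delta u+\Delta^3/u)\,du\Big)\lessapprox\sqrt d\,\Delta^3.$$

We have shown that $E_T=\mathcal E[X^*]+O_*(\sqrt d\,\Delta^3)$. For any two paths,
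$$|\mathcal E[X']-\mathcal E[X'']|\le\int|X_r'-X_r''|\,\varrho(dr) \tag{15}$$
for a deterministic measure $\varrho$ of mass $\lessapprox\Delta T$. Lemma 12 and (9) now give the first claim.

For the second claim, take $t\in[\Delta,T-\Delta]$, and let $t'\le t$ be the last multiple of $\Delta$. Repeat the calculation on $[0,t']$ with weight $e_1^\top k(t-r)=(t-r)+O((t-r)^2)$. Three extra terms appear.

- The integral of the weighted residual $\mathcal IF-F$ over $[t',t]$ is $O_*(\sqrt d\,\Delta^3)$.
- Regular atoms not contained in $[0,t']$ contribute only within $2\Delta$ of $t$. By (11), they give $O_*(\sqrt d\,\Delta^3)$.
- The atom $a_+(\cdot-t'+\Delta)$ from Lemma 11 is not part of $G$. It annihilates $(t-r)F_t$, so it also gives $O_*(\sqrt d\,\Delta^3)$.

Lemmas 8 and 12 yield $\|e_1^\top E_t\|\lessapprox\beta$. When $t$ lies in an end block, a cut boundary atom adds at most $O_*(\sqrt d\,\Delta^2)$. This affects $O(1)$ nodes, so (9) completes the proof. ∎

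### C.5 Proof of Theorem 2

**Step 1: a corrector.** Let $n=\lceil T^{-1/2}\rceil$ and $\mathcal E_j=\mathcal E[X_{\cdot-jT}]$. Define
$$\mathsf c(z)=\mathbb E\Big[\sum_{j=1}^n\mathcal E_j\ \Big|\ Z_0=z\Big].$$
Lemma 8 and (9) give
$$\|\mathcal E_0\|\lessapprox\beta,\qquad\|\mathbb E[\mathcal E_j\mid Z_T]\|\lessapprox\beta\,(j^{1/2-K}+T)\quad(1\le j\le n). \tag{16}$$
By stationarity, $\mathsf c(Z_T)=\mathbb E[\sum_{j=0}^{n-1}\mathcal E_j\mid Z_T]$. Hence $\|\mathsf c\|\lessapprox\beta$.

Reversed paths from $z,z'$ with common noise have positions within $C(|x-x'|+t|z-z'|)$ at age $t\le1$. By (15),
$$|\mathsf c(z)-\mathsf c(z')|\lessapprox\Delta\sqrt T\,\big(|x-x'|+\sqrt T\,|z-z'|\big).$$
Lemma 12 then gives $\mathsf c(Z_0^*)=\mathsf c(Z_0)+O_*(T\beta)$.

**Step 2: one transition.** Let $\widetilde\pi$ be the law of $Z_0^*+\mathsf c(Z_0^*)$. Run (2) from this point, using the forward noise of $Z^*$. Subtracting (14) gives
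$$\widehat Z_t-Z_t^*=e^{tA}\mathsf c(Z_0^*)+E_t-\int_0^tk(t-r)\,\mathcal I[f(\widehat X)-f(X^*)]\,dr.$$
Put $D=\Delta\sum_{\text{nodes}}\|\widehat X_t-X_t^*\|$. The last integral has norm $O(D)$. Summing the position components yields
$$D\lesssim T\|\mathsf c\|+\Delta\sum_{\text{nodes}}\|e_1^\top E_t\|+TD.$$
So $D\lessapprox T\beta$ by Lemma 13. At time $T$ we obtain
$$\widehat Z_T=Z_T+R+O_*(T\beta),\qquad R:=\mathcal E_0+\mathsf c(Z_0),\qquad\|R\|\lessapprox\beta. \tag{17}$$
In particular, $W_2(\widetilde\pi\widehat P,\pi)\lessapprox\beta$. The Markov property and (16) also give
$$\mathbb E[R\mid Z_T]=\mathsf c(Z_T)+\mathbb E[\mathcal E_n\mid Z_T]=\mathsf c(Z_T)+O_*(T\beta). \tag{18}$$

**Step 3: removing the fluctuation.** Given $Z_T$, the vector $R$ is a function of $\bar B$ on $[0,T]$. It is the average of $\sum_{j=0}^n\mathcal E_j$ over the older noise. By (3), applied to the reversed equation, a Cameron–Martin shift of unit norm moves the position at age $t$ by $O(t^{K-1/2})$. By (15), $R$ is therefore Lipschitz in such shifts, with constant
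$$\Lambda\lessapprox n\Delta T\,(nT)^{K-1/2}\lesssim\Delta T.$$

Gaussian concentration lets us apply Lemma 10(b), conditionally on $Z_T$, to $R-\mathbb E[R\mid Z_T]$. The vector $Z_T+\mathsf c(Z_T)$ has law $\widetilde\pi$, and $\widehat P$ is Lipschitz in $W_2$. With (17) and (18), this gives
$$W_2(\widetilde\pi\widehat P^2,\widetilde\pi\widehat P)\lessapprox T\beta.$$

**Step 4: contraction.** By Lemma 5, $W_2(\widetilde\pi\widehat P^{j+2},\widetilde\pi\widehat P^{j+1})\lessapprox e^{-cjT}T\beta$. Summing over $j\ge0$ gives $W_2(\widehat\pi,\widetilde\pi\widehat P)\lessapprox\beta$. Hence $W_2(\widehat\pi,\pi)\lessapprox\beta$.

The initialization and the Picard iterations add $O(\sqrt d\,(e^{-cN}+M^{-4}))$ by Lemma 5. Since $\eta$ was arbitrary, Theorem 2 follows. ∎

## D Technical bounds

Here $Z$ is any stationary solution of (1). Write $y=(z_2,\dots,z_K)$. Let $\mathcal P_q\subset L^2(\pi)$ consist of the functions that are polynomials of degree at most $q$ in $y$. Let $\Pi_\mu$ be the spectral projection onto $\{\mathcal L\le\mu^2\}$.

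The generator of (1) is $\mathcal G=\mathcal A-\gamma\nabla_K^*\nabla_K$, where
$$\mathcal A=\nabla_v^*\nabla_x-\nabla_x^*\nabla_v+\gamma\sum_{j=2}^{K-1}(\nabla_{j+1}^*\nabla_j-\nabla_j^*\nabla_{j+1})$$
generates a deterministic flow preserving $\pi$. By the Hermite expansion, $\nabla_y$ and $\nabla_y^*$ have norm at most $\sqrt{q+1}$ on $\mathcal P_q$. Integration by parts gives $\|\nabla_x^*w\|^2\le\|\nabla_xw\|^2+L\|w\|^2$. Thus $\mathcal A$ and $\mathcal G$ raise the degree by at most one, and
$$\|\mathcal Au\|+\|\mathcal Gu\|\le C_q(\|\nabla_xu\|+\|u\|),\qquad u\in\mathcal P_q. \tag{19}$$
Scalar $L^2$ estimates extend to vector-valued functions by summing squares.

### D.1 Proof of Lemma 10

Take $t$ small. For both the exact and the collocation dynamics, the state at time $t$ has the form
$$e^{tA}z+\Xi_t+\mathcal F\big[(e_1^\top(e^{rA}z+\Xi_r))_{r\le t}\big],$$
where $\mathcal F$ is $O(t)$-Lipschitz in the uniform norm. In the collocation case we take $t=T$.

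By Gaussian regression, $e_1^\top\Xi_r=C_r\Xi_t+\xi_r$, where the process $\xi$ is independent of $\Xi_t$. Each coordinate of $e_1^\top\Xi_r$ has standard deviation $O(t^{K-1/2})$, so (4) gives $\|C_r\|_{\rm op}\lesssim1$. For fixed $\xi$, the endpoint is therefore a function $\Theta(z,\Xi_t)$ which is $O(1)$-Lipschitz and satisfies
$$|\Theta(z+u,w)-\Theta(z,w+u)|\lesssim t|u|. \tag{20}$$

(a) Use (20) to transfer a derivative from $z$ to $\Xi_t$, and integrate by parts in $\Xi_t$. By (4) and stationarity,
$$\|\nabla P_t\phi\|\lesssim t^{1/2-K}\|\phi\|+t\|\nabla\phi\|.$$
Apply this at time $t/2$ to $P_{t/2}\phi$. The function $b(t)=t^{K-1/2}\|\nabla P_t\phi\|$ then satisfies $b(t)\le C\|\phi\|+Ct\,b(t/2)$. It is bounded when $\phi$ is smooth and Lipschitz. Taking the supremum over $t\le t_0$, with $t_0$ small, proves the claim in that range. Density and the semigroup property give the rest.

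(b) By (20), it suffices to show $W_2(\Xi_T+R,\Xi_T)\lesssim\Lambda\|R\|/\Delta$, with $R$ independent of $\Xi_T$. Put $Y_u=\Xi_T+uR$. The continuity equation for its law gives
$$W_2(\Xi_T+R,\Xi_T)\le\int_0^1\|\mathbb E[R\mid Y_u]\|\,du.$$
The variational formula for relative entropy and the sub-Gaussian bound imply
$$|\mathbb E[R\mid Y_u]|^2\le2\Lambda^2\,\mathrm{KL}\big(\operatorname{Law}(R\mid Y_u)\,\|\,\operatorname{Law}R\big).$$
The mean of this relative entropy is the mutual information of $R$ and $Y_u$. It is at most $\frac12\mathbb E[R^\top\operatorname{Cov}(\Xi_T)^{-1}R]\lesssim\|R\|^2/\Delta^2$ by (4) and (9). ∎

### D.2 Dimension-free velocity averaging

For $\omega\ge2$, put $I_\tau(u)=\int_0^\tau e^{i\omega t}u(Z_t)\,dt$.

**Lemma 14.** For $u\in\mathcal P_q$ and $0<\tau,t\le1$,
$$\|I_\tau(u)\|\le C_{q,\eta}\,\omega^{-1/2+\eta}\sqrt\tau\,\|u\|, \tag{21}$$
$$\|\mathbb E[I_\tau(u)\mid Z_{\tau+t}]\|\le C_{q,\eta}\big(\omega^{-3/2+2\eta}\sqrt\tau\,t^{1/2-K}+\omega^{-1}\big)\|u\|. \tag{22}$$

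*Proof.* Let $\Upsilon_q\le1$ be the least constant such that $\|I_\tau(u)\|\le\Upsilon_q\sqrt\tau\|u\|$ for all real $u\in\mathcal P_q$ and $\tau\le1$. Put $\mu=\omega^{1-\eta}$.

**Step 1: low frequencies.** If $u=\Pi_\mu u$, Itô's formula and (19) give
$$\|I_\tau(u)-i\omega^{-1}I_\tau(\mathcal Gu)\|\le C_q\omega^{-1}\|u\|,\qquad\|\mathcal Gu\|\le C_q\mu\|u\|. \tag{23}$$
For $\tau\le1/\omega$ we use the trivial bound $\tau\|u\|$ instead. In either case,
$$\|I_\tau(u)\|\le C_q(\omega^{-1/2}+\omega^{-\eta}\Upsilon_{q+1})\sqrt\tau\,\|u\|.$$

**Step 2: a Jacobian identity.** Let $\mathsf J(t,r)$ be the Jacobian of the flow of (1) from time $r$ to time $t$, with blocks $\mathsf J_{ij}$. Write $s=t-r\le1$ and
$$\mathsf R(t,r)=\mathsf J_{11}-\mathsf J_{12}/s.$$
The variational equation shows that $\mathsf J$ is bounded in operator norm. The blocks $\mathsf J_{21},\mathsf J_{23}$ are $O(s)$, and $\mathsf J_{11}-I,\ \mathsf J_{22}-I,\ \mathsf J_{13}$ are $O(s^2)$. For $\mathsf N=\mathsf J_{12}-sI$ we have
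$$\partial_t\mathsf N=\mathsf J_{22}-I,\qquad\partial_r\mathsf N=I-\mathsf J_{11}+\gamma\mathsf J_{13},\qquad\partial_r\partial_t\mathsf N=-\mathsf J_{21}+\gamma\mathsf J_{23}.$$
In particular $\mathsf N=O(s^3)$. Also $\partial_r\partial_t\mathsf J_{11}=\mathsf J_{22}\nabla^2U(X_r)$. It follows that $\mathsf R$ and $\partial_t\mathsf R$ vanish on the diagonal, and that $\partial_r\partial_t\mathsf R$ is bounded. Hence
$$\mathsf R(t,r)=-\iint_{r<r'<t'<t}\partial_r\partial_t\mathsf R(t',r')\,dr'dt'. \tag{24}$$

**Step 3: one high-frequency band.** Let $\mu_j=2^j\mu$, and let $u\in\mathcal P_q$ have $\mathcal L$-spectrum in $(\mu_j^2,4\mu_j^2]$. Put $a=\nabla_x\mathcal L^{-1}u$ and $b=\nabla_xu$. Their components lie in $\mathcal P_q$, and
$$u=\nabla_x^*a,\qquad\|a\|\le\|u\|/\mu_j,\qquad\|b\|\le2\mu_j\|u\|.$$

Regard $\tilde u=u(Z_t)$ as a function of $Z_r$, with the later noise fixed. The chain rule gives
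$$\nabla_x\tilde u=\mathsf R^\top b(Z_t)+s^{-1}\nabla_v\tilde u+O\big(s^{-1}|\nabla_yu(Z_t)|\big).$$
Now $\mathbb E[u(Z_r)u(Z_t)]=\mathbb E[a(Z_r)\cdot\nabla_x\tilde u]$. Integrate the middle term by parts in $v$, using $\|\nabla_v^*a\|\le C_q\|a\|$. We obtain
$$\big|\mathbb E[u(Z_r)u(Z_t)]-\mathbb E[b(Z_t)^\top\mathsf R(t,r)a(Z_r)]\big|\le C_q\min\Big(1,\frac1{\mu_js}\Big)\|u\|^2. \tag{25}$$
The bound by a constant is just Cauchy–Schwarz.

Multiply by $e^{i\omega(t-r)}$ and integrate over $0<r<t<\tau$. By (24) and Fubini, the term containing $\mathsf R$ becomes
$$-\mathbb E\iint_{r'<t'}\Big(\int_{t'}^\tau e^{i\omega t}b(Z_t)\,dt\Big)^{\!\top}\partial_r\partial_t\mathsf R(t',r')\Big(\int_0^{r'}e^{-i\omega r}a(Z_r)\,dr\Big)dr'dt'.$$
Its modulus is at most $C\tau^3\Upsilon_q^2\|a\|\|b\|$. Together with (25), this gives
$$\|I_\tau(u)\|\le C_q\Big(\sqrt{\mu_j^{-1}\log(e\mu_j)}+\tau\Upsilon_q\Big)\sqrt\tau\,\|u\|.$$
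Split $[0,\tau]$ into $n_j=n_0(j+1)^2$ equal intervals and apply this estimate on each. By stationarity and the triangle inequality,
$$\|I_\tau(u)\|\le C_q\Big(\sqrt{n_j\mu_j^{-1}\log(e\mu_j)}+n_j^{-1/2}\Upsilon_q\Big)\sqrt\tau\,\|u\|.$$

**Step 4: closing the estimate.** Sum over the orthogonal bands by Cauchy–Schwarz, and add Step 1. This gives
$$\Upsilon_q\le C_{q,\eta}\sqrt{n_0}\,\omega^{-1/2+\eta}+C_qn_0^{-1/2}\Upsilon_q+C_q\omega^{-\eta}\Upsilon_{q+1}.$$
Choose $n_0$, depending on $q$, so that the middle term is absorbed. Iterate $\lceil1/\eta\rceil$ times in $q$ and use $\Upsilon_{q'}\le1$ at the end. This proves (21).

**Step 5: forgetting.** Write $u=\Pi_\mu u+\nabla_x^*a$, with $a\in\mathcal P_q$ and $\|a\|\le\|u\|/\mu$. For a test function $\phi$,
$$\mathbb E[\phi(Z_\tau)I_\tau(\nabla_x^*a)]=\mathbb E\Big[\nabla\phi(Z_\tau)^\top\int_0^\tau e^{i\omega r}\mathsf J(\tau,r)e_1a(Z_r)\,dr\Big].$$
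Both $\mathsf J$ and $\partial_r\mathsf J$ are bounded. Integration by parts in $r$ and (21) bound this expression by $C\omega^{-3/2+2\eta}\sqrt\tau\,\|\nabla\phi\|\|u\|$.

For $\Pi_\mu u$, use (23) and repeat the argument with $\omega^{-1}\mathcal G\Pi_\mu u$, whose norm is at most $C_q\omega^{-\eta}\|u\|$. After $\lceil1/\eta\rceil$ repetitions,
$$|\mathbb E[\phi(Z_\tau)I_\tau(u)]|\le C_{q,\eta}\big(\omega^{-3/2+2\eta}\sqrt\tau\,\|\nabla\phi\|+\omega^{-1}\|\phi\|\big)\|u\|.$$
Replace $\phi$ by $P_t\phi$ and apply Lemma 10(a). Duality gives (22). ∎

### D.3 Proof of Lemma 8

Summation by parts reduces the claim to $\chi=1$ and an arbitrary range of consecutive indices. Put $u(z)=Dg(x)v$. Then $u\in\mathcal P_1$, $\|u\|\le\sqrt d$, and $\frac d{dr}g(X_r)=u(Z_r)$.

The function $\rho_1(r)=\rho((-\infty,r])$ is supported in $[0,2\Delta]$ and has integral zero. Its periodization $P(r)=\sum_{j\in\mathbb Z}\rho_1(r-j\Delta)$ thus has mean zero. Its variation per period is $O(|\rho|)$, so its Fourier coefficient at frequency $2\pi l/\Delta$ is $O(|\rho|/|l|)$.

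Integration by parts gives
$$\Gamma[X]=-\int_{t_0}^{t_1}P(r)u(Z_r)\,dr+O_*(|\rho|\sqrt d\,\Delta)$$
for some $[t_0,t_1]\subset[0,T]$. The error comes from the two ends of the range. Expand $P$ in its Fourier series, apply (21) or (22) at each frequency, and sum over $l\ne0$. The series converge because $\eta\le1/10$. This proves both estimates. ∎

### D.4 Proof of Lemma 9

We first show that $\mathcal A$ moves little mass to high frequencies. Let $H=\nabla^2U$ and $\Pi^\perp=1-\Pi_{2\mu}$. The commutation relations are
$$\mathcal L\nabla_x=\nabla_x\mathcal L-H\nabla_x,\qquad\mathcal L\nabla_x^*=\nabla_x^*\mathcal L+\nabla_x^*H.$$
For $u,w$ in the range of $\Pi_\mu$, let $b,b'$ be the best constants in $\|\Pi^\perp\nabla_xu\|\le b\|\nabla_xu\|$ and $\|\Pi^\perp\nabla_x^*w\|\le b'\|w\|$. Both are finite.

Apply $\mathcal L^{-1}\Pi^\perp$ to the two relations. This operator has norm at most $(2\mu)^{-2}$, and $\mathcal L^{-1}\Pi^\perp\nabla_x^*$ has norm at most $(2\mu)^{-1}$. Therefore
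$$b\le\frac b4+\frac L{4\mu^2},\qquad b'\le\frac{b'}4+\frac L{2\mu}.$$
So $b\lesssim\mu^{-2}$ and $b'\lesssim\mu^{-1}$. Operators in $y$ commute with $\Pi_\mu$. Hence, for $\mu\ge1$ and $u=\Pi_\mu u\in\mathcal P_q$,
$$\|\Pi^\perp\mathcal Au\|\le C_q\mu^{-1}\|u\|,\qquad\text{and}\qquad\|\Pi^\perp\mathcal Au\|\lesssim\mu^{-2}\|\nabla_xu\|\ \text{ if }q=0. \tag{26}$$

Now take $\mu^2=3s^{-1}\log(1/\Delta)$. Define
$$u_0=\Pi_\mu Q_sf,\qquad u_{j+1}=\Pi_{2^{j+1}\mu}\mathcal Au_j.$$
Then $\|Q_sf-u_0\|\le\Delta^3\|f\|$ and $\|\nabla_xu_0\|\le L\sqrt d$. Since $\mathcal Au_0=Du_0\,v$, the bounds (19) and (26) give, for all $j\ge0$,
$$\|u_{j+1}\|\le C_j\sqrt d\,\mu^{j},\qquad\|\mathcal Au_j-u_{j+1}\|\le C_j\sqrt d\,\mu^{j-2}.$$
The group $e^{r\mathcal A}$ is unitary. Repeated integration therefore yields
$$\Big\|e^{r\mathcal A}u_0-\sum_{j<J}\frac{r^j}{j!}u_j\Big\|\le C_J\sqrt d\;r\Big((r\mu)^{J-1}+\mu^{-2}\sum_{j<J}(r\mu)^j\Big). \tag{27}$$

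By stationarity, we may assume that $\rho$ is supported in $[0,2\sigma]$. By (3), the position of (1) is within $O(\sqrt d\,\sigma^{K-1/2})=O(\sqrt d\,\Delta^3)$ of the position of the flow of $\mathcal A$ started at $Z_0$. Since $Q_sf$ is Lipschitz,
$$\|Q_sf(X_r)-(e^{r\mathcal A}u_0)(Z_0)\|\lesssim\sqrt d\,\Delta^3.$$
The measure $\rho$ annihilates the polynomial in (27). Finally, $r\mu\lesssim(\sigma/\sqrt s)\sqrt{\log M}$ and $\mu^{-2}\le s$. Substituting these bounds into (27) proves the lemma. ∎
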